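# A SHORT CONVERGENCE PROOF FOR THE OUTER BREGMAN PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Butnariu and Resmerita on the outer Bregman projection method for consistent stochastic convex feasibility problems in separable, smooth, uniformly convex Banach spaces. Its convergence statements assume a solution $z$ for which $D_f(z,\cdot)$ is convex, where $D_f$ is the Bregman distance of $f=\|\cdot\|^r$, $r>1$. We show that this assumption forces the duality mapping to satisfy $J(x-z)=Jx-Jz$. The iterates are then monotone in their norm distance to $z$, and the theorem follows from the triangle inequality and the definition of uniform convexity. No estimate of a Bregman distance is needed. The same argument shows that the constraint violations tend to zero in mean, without the additional hypothesis originally imposed for this.

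## 1. INTRODUCTION

Let $(\Omega,\mathcal A,\mu)$ be a complete probability space and let $X$ be a separable, smooth, uniformly convex real Banach space. We are given $g:\Omega\times X\to\mathbb R$ such that:

$(C1)$ $g(\cdot,x)$ is measurable for every $x\in X$;

$(C2)$ $g(\omega,\cdot)$ is convex and lower semicontinuous for every $\omega\in\Omega$;

$(C3)$ every bounded set $E\subseteq X$ admits a constant $M_E$ such that, for each $x\in E$, $|g(\omega,x)|\le M_E$ a.e.

The *stochastic convex feasibility problem* asks for a point $x^*\in X$ with

$$g(\omega,x^*)\le 0\quad\text{a.e.}\tag{1}$$

As in [7], the problem is assumed throughout to have a solution.

Our aim is to simplify the convergence proof for the *outer Bregman projection method* (OBPM), which Butnariu and Resmerita [7] proposed for this problem. Fix $r\in(1,\infty)$ and put $f(x)=\|x\|^r$. Let $J:X\to X^*$ be the duality mapping of weight $rt^{r-1}$, and let $J^*=J^{-1}$. The method starts at an arbitrary $x^0\in X$. Given $x^k$, it takes a measurable selector $\Gamma_k$ of $\omega\mapsto\partial g(\omega,\cdot)(x^k)$ and sets

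$$y_k(\omega)=J^*\big(Jx^k+s_k(\omega)\Gamma_k(\omega)\big),\qquad x^{k+1}=\int_\Omega y_k\,d\mu.\tag{2}$$

Here $s_k(\omega)=0$ if $g(\omega,x^k)\le0$. Otherwise $s_k(\omega)$ is a negative number for which

$$\langle\Gamma_k(\omega),\,y_k(\omega)-x^k\rangle=-g(\omega,x^k).\tag{3}$$

Since only the integral matters, $s_k$ needs to be defined only almost everywhere.

Geometrically, $y_k(\omega)$ is the projection of $x^k$ onto the half space obtained by linearizing the constraint $g(\omega,\cdot)\le0$ at $x^k$ (see [5]). The projection is taken with respect to the Bregman distance

$$D_f(y,x)=f(y)-f(x)-\langle Jx,y-x\rangle=\|y\|^r+(r-1)\|x\|^r-\langle Jx,y\rangle.\tag{4}$$

The convergence proof in [7] assumes that $D_f(z,\cdot)$ is convex for some solution $z$. It uses this to show that $D_f(z,x^k)$ is nonincreasing, and must then convert information about $D_f$ into information about the norm. The conversion rests on the total convexity of $f$ on bounded sets, proved in [5]. Integrability comes from the theory of totally nonexpansive families in [4]. Convergence in mean of the constraint violations is obtained by a separate argument, under a further hypothesis on the modulus of total convexity. Butnariu, Iusem and Zălinescu [6] later improved the convergence results for the OBPM by relating total convexity to uniform convexity of functions. Lower bounds for $D_f$ of the kind such conversions use are due to Xu and Roach [13], with a simpler proof by Sprung [12].

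The proof below needs no such conversion. A scaling argument shows that if $D_f(z,\cdot)$ is convex, then $J(x-z)=Jx-Jz$ for all $x$. The origin can therefore be moved to $z$, after which one works with the norm alone. A single estimate, (10) below, gives all the conclusions. We use no total convexity, no three-point identity, no existence theorem for Bregman projections and no almost everywhere convergent subsequences. The outside results we use are the textbook facts listed in Subsection 2.1.

Several ingredients are inherited. The selection argument in Lemma 2.2 and the bound on the subgradients in Subsection 2.5 follow [7]. Inequality (7) is the usual variational inequality for Bregman projections (see [4]), which we verify directly. Lemma 2.4 is in the spirit of the result of Bruck and Reich [3] that firmly nonexpansive mappings in uniformly convex spaces are strongly nonexpansive. Convexity of Bregman distances in the second variable is studied in [1], and on $\mathbb R^n$ convexity of $D_f(z,\cdot)$ for *all* $z$ is known to force $f$ to be quadratic [10]. We have not found Lemma 2.3, which concerns a single $z$, in the literature. It depends on the homogeneity of $f$, so our proof is specific to powers of the norm, the setting of [7]. We claim no novelty for dropping the further hypothesis of [7], which can also be done by total convexity methods.

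## 2. CONVERGENCE OF THE METHOD

**2.1.** The following statement contains Theorem 2.1 of [7].

**Theorem.** *Assume $(C1)$–$(C3)$ and that (1) has a solution. For every $r\in(1,\infty)$ and every $x^0\in X$, the OBPM is well defined. Suppose, in addition, that $D_f(z,\cdot)$ is convex for some solution $z$ of (1). Then every sequence $\{x^k\}$ generated by the method has the following properties.*

*(I) It is bounded and has weak accumulation points, all of which solve (1), and*

$$\lim_{k\to\infty}\|x^{k+1}-x^k\|=0.\tag{5}$$

*(II) The constraint violations tend to zero in mean:*

$$\lim_{k\to\infty}\int_\Omega\max[0,g(\omega,x^k)]\,d\mu(\omega)=0.\tag{6}$$

In [7], part (II) also assumes that the modulus of total convexity of $f$ has suitable convex minorants $\eta_E$. That assumption is not used here.

Uniform convexity means that for each $\varepsilon\in(0,2]$ there is $\delta(\varepsilon)>0$ such that $\|u+v\|\le2-2\delta(\varepsilon)$ whenever $\|u\|,\|v\|\le1$ and $\|u-v\|\ge\varepsilon$. We also use three standard facts.

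(a) $X$ is reflexive, so $X^*$ is separable. The mapping $J$ is the Gâteaux derivative of $f$, and
$$\langle Jx,x\rangle=r\|x\|^r,\qquad \|Jx\|_*=r\|x\|^{r-1}.$$
It is a strictly monotone bijection, odd and positively homogeneous of degree $r-1$. Its inverse $J^*$ is norm-to-norm continuous (see [9]).

(b) A real-valued, convex, lower semicontinuous function on a Banach space is continuous, everywhere subdifferentiable and weakly lower semicontinuous (see [11]).

(c) If $Y$ is a separable Banach space and $S\in\mathcal A\otimes\mathcal B(Y)$ has nonempty sections $S_\omega$, then $\omega\mapsto S_\omega$ has a measurable selector. This is the von Neumann–Aumann theorem (see [2], [8, Theorem III.22]).

**2.2.** The first lemma shows, by induction on $k$, that the method is well defined. It does not use the convexity of $D_f(z,\cdot)$.

**Lemma.** *Let $z$ solve (1) and let $x^k\in X$. A measurable selector $\Gamma_k$ exists. For any such selector, $s_k$ exists and is unique a.e., $y_k$ is Bochner integrable, and*

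$$\langle Jx^k-Jy_k(\omega),\,y_k(\omega)-z\rangle\ge0\quad\text{a.e.}\tag{7}$$

**Proof.** We omit the index $k$. By (b), the set $\partial g(\omega,\cdot)(x)$ is nonempty and consists of those $\xi\in X^*$ satisfying $\langle\xi,e\rangle\le g(\omega,x+e)-g(\omega,x)$ for all $e$ in a fixed countable dense subset of $X$. These inequalities define a set in $\mathcal A\otimes\mathcal B(X^*)$, so (c) provides $\Gamma$.

Discard the null set on which $g(\omega,z)>0$, and let $A=\{\omega:g(\omega,x)>0\}$. Outside $A$ we have $y=x$, and (7) is trivial. For $\omega\in A$, the subgradient inequality gives

$$\langle\Gamma,x-z\rangle\ge g(\omega,x)-g(\omega,z)\ge g(\omega,x)>0.\tag{8}$$

In particular $\Gamma\ne0$. By (a), the function
$$\varphi_\omega(t)=g(\omega,x)+\langle\Gamma,J^*(Jx+t\Gamma)-x\rangle$$
is continuous and strictly increasing, and $\varphi_\omega(0)>0$. It tends to $-\infty$ as $t\to-\infty$, because
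$$|t|^{-1/(r-1)}\langle\Gamma,J^*(Jx+t\Gamma)\rangle=\langle\Gamma,J^*(|t|^{-1}Jx-\Gamma)\rangle\longrightarrow-\langle\Gamma,J^*\Gamma\rangle<0.$$
So it has exactly one zero $s(\omega)$, and this zero is negative. On $A$, the condition $s(\omega)<t$ is equivalent to $\varphi_\omega(t)>0$. Hence $s$ is measurable, and so is $y$.

Adding (3) and (8) gives $\langle\Gamma,y-z\rangle\ge0$ on $A$. Since $Jx-Jy=|s|\Gamma$, this proves (7). Finally, (7) yields
$$r\|y\|^r=\langle Jy,y\rangle\le\|Jx\|_*(\|y\|+\|z\|)+r\|y\|^{r-1}\|z\|.$$
As $r>1$, this bounds $\|y\|$ independently of $\omega$. Thus $y$ is integrable. □

**2.3.** The next lemma is the only place where the convexity of $D_f(z,\cdot)$ enters.

**Lemma.** *If $D_f(z,\cdot)$ is convex, then $h(x)=\langle Jx,z\rangle$ is linear in $x$, and $J(x-z)=Jx-Jz$ for all $x\in X$.*

**Proof.** By (4), for each $\lambda>0$ the function
$$x\mapsto\lambda^{1-r}\big(D_f(z,\lambda x)-\|z\|^r\big)=\lambda(r-1)\|x\|^r-h(x)$$
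is convex. Letting $\lambda\downarrow0$ shows that $-h$ is convex. An odd convex function is also concave, so $h$ is linear. Consequently,
$$f(x)-f(x-z)=\int_0^1h(x-tz)\,dt=h(x)-\tfrac12h(z).$$
The right side is affine in $x$. So the derivative of the left side, $Jx-J(x-z)$, is constant. Its value at $x=z$ is $Jz$. □

**2.4.** Uniform convexity is used through the following inequality.

**Lemma.** *If $u,v\in X$ satisfy $\langle Ju-Jv,v\rangle\ge0$, then $\|v\|\le\|u\|$ and, for every $\varepsilon\in(0,2]$,*

$$\|u-v\|\le\varepsilon\|u\|+\frac r{\delta(\varepsilon)}\big(\|u\|-\|v\|\big).\tag{9}$$

**Proof.** We have $r\|v\|^r\le\langle Ju,v\rangle\le r\|u\|^{r-1}\|v\|$, so $\|v\|\le\|u\|$. The case $u=0$ is now trivial, and by homogeneity we may assume $\|u\|=1$. Then $\|Ju\|_*=r$, and Bernoulli's inequality gives
$$\|u+v\|\ge\tfrac1r\langle Ju,u+v\rangle\ge1+\|v\|^r\ge2-r(1-\|v\|).$$
If $\|u-v\|<\varepsilon$, then (9) is clear. Otherwise $\|u+v\|\le 2-2\delta(\varepsilon)$, so $r(1-\|v\|)\ge2\delta(\varepsilon)$. The last term of (9) is then at least $2$, while $\|u-v\|\le2$. □

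**2.5.** We now prove (I) and (II) together.

**Proof of the Theorem.** Put
$$d_k=\|x^k-z\|,\qquad \theta_k=\int_\Omega\|y_k-x^k\|\,d\mu.$$
By Lemma 2.3 and (7), the vectors $u=x^k-z$ and $v=y_k(\omega)-z$ satisfy the hypothesis of Lemma 2.4 for almost every $\omega$. That lemma and the triangle inequality give
$$d_{k+1}\le\int_\Omega\|y_k-z\|\,d\mu\le d_k.$$
So $\{d_k\}$ converges and $\{x^k\}$ is bounded. By reflexivity, $\{x^k\}$ has weak accumulation points. Integrating (9), we get

$$\theta_k\le\varepsilon d_0+\frac r{\delta(\varepsilon)}\,(d_k-d_{k+1}).\tag{10}$$

Let $k\to\infty$ and then $\varepsilon\downarrow0$. This shows that $\theta_k\to0$, and (5) follows because $\|x^{k+1}-x^k\|\le\theta_k$.

Let $M$ be the constant of $(C3)$ for the closed ball with center $z$ and radius $d_0+1$. For each $e$ in a countable dense subset of the unit ball,
$$\langle\Gamma_k(\omega),e\rangle\le g(\omega,x^k+e)-g(\omega,x^k)\le2M\quad\text{a.e.}$$
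Hence $\|\Gamma_k\|_*\le2M$ a.e. By (3), the function $G(x)=\int_\Omega\max[0,g(\omega,x)]\,d\mu(\omega)$ therefore satisfies
$$G(x^k)\le2M\theta_k\longrightarrow0,$$
which is (6).

Finally, $G$ is finite and convex, and it is lower semicontinuous by Fatou's lemma. By (b) it is weakly lower semicontinuous. Thus $G(x^*)=0$ at every weak accumulation point $x^*$ of $\{x^k\}$, which means that $x^*$ solves (1). □

## 3. THE HYPOTHESES IN PARTICULAR BANACH SPACES

**3.1.** Most of Section 3 of [7] checks the further hypothesis of part (II) in Hilbert, Lebesgue and Sobolev spaces. The proof above makes these checks unnecessary. The convexity of $D_f(z,\cdot)$ remains as an assumption. Subsection 3.5 of [7] notes that it holds if $z=0$, or if $X$ is a Hilbert space and $r=2$, and that it fails for every $z\ne0$ if $X=\ell^p$ and $r=p>2$. Lemma 2.3 settles the general case. This is not needed for the Theorem, but it describes its exact scope.

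**Proposition.** *Let $z\ne0$. Then $D_f(z,\cdot)$ is convex if and only if $r=2$ and $X=Y\oplus\mathbb Rz$ for a closed hyperplane $Y$ such that*

$$\|y+tz\|^2=\|y\|^2+t^2\|z\|^2\qquad(y\in Y,\ t\in\mathbb R).\tag{11}$$

*In that case $D_f(z,x)=\|x-z\|^2$ for all $x\in X$.*

**Proof.** Suppose that $D_f(z,\cdot)$ is convex. The function $h$ of Lemma 2.3 is linear, is bounded on the unit ball, and has $h(z)=r\|z\|^r\ne0$. Since $2h(z)=h(2z)=2^{r-1}h(z)$, we get $r=2$. For $y\in Y=\ker h$,
$$\frac d{dt}\|y+tz\|^2=h(y+tz)=2t\|z\|^2,$$
and integration gives (11).

Conversely, suppose that $r=2$ and that (11) holds. Write $x=y+tz$ with $y\in Y$. Differentiating (11) in $t$ gives $\langle Jx,z\rangle=2t\|z\|^2$. By (4),
$$D_f(z,x)=\|y\|^2+(t-1)^2\|z\|^2=\|x-z\|^2,$$
which is convex in $x$. □

**3.2.** In particular, when $r\ne2$, the convexity hypothesis holds precisely when the origin solves (1). This restriction belongs to the theorem as stated in [7] and is not introduced by the present proof.
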